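\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\CID}{C_{\eta,ID}}
\newcommand{\CCR}{C_{\eta,CR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\typ}{\mathbf 1_{\mathrm{typ}}}

\begin{document}
\title{Identification with Fading Correlation:\\ A Threshold at $\log n$ Coherence Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identification over a slow fading channel of positive outage capacity when the terminals also hold $n$ correlated samples and the correlation itself fades. The sender's finite-alphabet i.i.d.\ source reaches the receiver through $k$ independent fading blocks, whose states only the receiver knows. Both $k$ and $n/k$ tend to infinity. If arbitrarily deep fades have positive probability and $k/\log n\to\infty$, we prove that the outage identification capacity equals the outage common randomness (CR) capacity, with a single-letter formula and a strong converse. For on-off fading the scale $\log n$ is sharp: unless the CR rate has saturated, identification is strictly better exactly when $k=O(\log n)$. For noiseless on-off sources with $k\sim(\log n)/\tau$, we find the capacity at every power when $\tau$ is at least the entropy of the fading state, and its low-power limit for every $\tau>0$.
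\end{abstract}

\begin{IEEEkeywords}
Identification, common randomness, block fading, slow fading, outage capacity, strong converse.
\end{IEEEkeywords}

\section{Introduction}
In identification \cite{AD}, the receiver only has to decide whether one message of its choice was sent. The number of messages can then be doubly exponential in the blocklength. The usual construction first establishes common randomness (CR) and then sends a short hash of the message, with the CR as the seed. Correlated observations increase the CR capacity \cite{AC}, so they also increase the identification rate.

Ezzine, Wiese, Deppe and Boche \cite{EWDB} determined the outage CR capacity of a memoryless source over a slow fading channel. They named correlation-assisted identification over fading channels as an open problem. Lower bounds obtained from CR generation appear in \cite{MIMO,Gauss}, and analytic properties of the correlation-assisted capacity are studied in \cite{BSP}. Contrived models in which the two capacities differ are known; see the survey \cite{Survey}. In communication complexity, equality testing with noisy shared randomness is treated in \cite{BGI,CGMS}, and \cite{KL} bounds the number of samples needed when the communication is constant. We know of no published converse that matches the CR lower bound at a positive communication rate for the sources considered here.

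In a wireless system the correlated observations are themselves received over the air, so their quality fades. CR generation from a source with one fixed unknown state is studied in \cite{Compound}. We let the state change $k$ times within $n$ samples. As soon as $k\to\infty$, CR generation sees only the average behaviour of the fading. Identification turns out to be more sensitive. The sender can afford almost $n$ hashes, each with a different seed, and the receiver can use the one that suits its fading pattern. This acts like $\log n$ nats of free feedback, which matters when there are only $O(\log n)$ blocks. A related use of many unreliable seeds appears in \cite{BGI}.

Our main contribution is the converse. For $\log n\ll k\ll n$ and any state distribution with deep fades, no code of any kind beats the CR construction (Theorem~\ref{th1}). This covers a finite constellation observed through Rayleigh or Rician block fading with Gaussian noise. For on-off fading we show that the scale $\log n$ cannot be lowered (Theorem~\ref{th2}). For noiseless on-off sources we determine the transition itself in the low-power limit (Theorem~\ref{th3}). Bounded coherence lengths are not treated.

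The resolvability converse of Han and Verd\'u \cite{HV} charges the full mutual information of the source, so it is too weak here. We apply their sampling argument to a few deeply faded blocks at a time. Between two such steps we recover a specially chosen encoder from its output distribution. Replacing an encoder by an exponential model with the same statistics is an idea from boosting and regularity \cite{TTV}. Lemma~\ref{link} adapts the empirical method for embeddings of $L_1$ \cite{Tal}, and the integral in Lemma~\ref{cost} is of area-theorem type \cite{MMRU}.

\textit{Paper outline:} Section~\ref{s2} contains the model, the definitions and the results. Theorems~\ref{th1}, \ref{th2} and \ref{th3} are proved in Sections~\ref{s3}, \ref{s4} and \ref{s5}. Section~\ref{s6} concludes.

\textit{Notation:} Logarithms are natural, $h_2$ is the binary entropy function and $[k]=\{1,\dots,k\}$. For a fixed distribution $Q$, we write $D(A|B\,\|\,Q)=\EE\, D(P_{A|B}\|Q)$. This quantity does not decrease when $B$ is refined. The inequalities of Hoeffding, McDiarmid and Bernstein, symmetrization and the contraction principle are used as in \cite{BLM}. Typicality and the support lemma are as in \cite{CK}.

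\section{System Model, Definitions and Main Results}\label{s2}
\subsection{System Model}
We fix a sequence of pairs $(k,L)$ with $k\to\infty$ and $L\to\infty$, and put $n=kL$. All limits are taken along this sequence.

Terminal $A$ observes $X^n$, drawn i.i.d.\ from a strictly positive distribution $P_X$ on a finite set $\mathcal X$ with $|\mathcal X|\ge2$. The sequence is cut into blocks $\bX_1,\dots,\bX_k$ of length $L$. The states $S_1,\dots,S_k$ are i.i.d.\ with an arbitrary distribution $P_S$ and are independent of $X^n$. Given the states, each letter of block $b$ passes independently through a channel $V_{S_b}$. The state and output alphabets are standard Borel spaces. Terminal $B$ observes $O=(O_1,\dots,O_k)$, where $O_b$ consists of $S_b$ and the $L$ outputs of block $b$. A generic letter is denoted by $(X,S,Y)$.

Terminal $A$ has local randomness and sends over the link of \cite{EWDB},
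\[
z_i=Gt_i+\xi_i,\quad i=1,\dots,n,\qquad \sum_i|t_i|^2\le nP .
\]
The $\xi_i$ are i.i.d.\ $\mathcal N_{\mathbb C}(0,\sigma^2)$. The gain $G$ has an arbitrary distribution, and $G$, $\xi^n$ and the source are independent. Terminal $B$ knows $G$. Terminal $A$ knows only the distributions.

\subsection{Rates and Capacities}
Fix $0\le\eta<1$. The $\eta$-outage capacity of the link is \cite{EWDB}
\[
C_\eta=\log(1+P\gamma_0^2/\sigma^2),\qquad \gamma_0=\sup\{\gamma:\PP[|G|<\gamma]\le\eta\}.
\]
We assume $C_\eta>0$ throughout.

\begin{definition}
An identification code of size $N$ consists of $N$ stochastic maps from $\mathcal X^n$ to admissible channel inputs and $N$ tests based on $(O,Z^n,G)$. Its error $\mathrm{err}(g)$ is the largest probability, given $G=g$, that test $i$ rejects when map $i$ is used, or accepts when a map $i'\ne i$ is used.
\end{definition}

\begin{definition}
A number $H$ is an achievable $\eta$-outage identification rate if for all $\lambda,\delta>0$ and all large $n$ there is a code with $\frac1n\log\log N\ge H-\delta$ and $\PP[\mathrm{err}(G)\le\lambda]\ge1-\eta$. The supremum of these rates is $\CID$. The strong converse holds if no larger rate is possible for any fixed $\lambda<1/2$.
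\end{definition}

The $\eta$-outage CR capacity $\CCR$ is defined as in \cite{EWDB}, with the resources listed above. Terminal $A$ generates a variable $K$ with at most $e^{cn}$ values, where $c$ is a constant, and $B$ generates $\hat K$. One requires $\PP[\PP[K\ne\hat K|G]\le\alpha]\ge1-\eta$ for arbitrarily small $\alpha$, and the rate is $H(K)/n$.

For $R\ge0$ let
\[
\Gamma(R)=\max\{I(U;Y|S):\ I(U;X|Y,S)\le R\},
\]
where $U$ is generated from $X$ alone. By the support lemma, $|\mathcal U|\le|\mathcal X|+1$ suffices. The function $\Gamma$ is nondecreasing and concave, hence continuous for $R>0$. Note that $I(U;X|Y,S)=I(U;X)-I(U;Y|S)$.

\subsection{Main Results}
The CR capacity does not depend on how fast $k$ grows. The following is a routine variant of \cite{AC,EWDB}.

\begin{proposition}\label{pcr}
$\CCR=C_\eta+\Gamma(C_\eta)$.
\end{proposition}

We say that the source has \emph{deep fades} if for every $\eps>0$ the set of states $s$ with $I(X;Y|S=s)\le\eps$ has positive probability. This holds for a finite constellation with $Y=SX+\text{Gaussian noise}$ whenever $0$ lies in the support of $S$.

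\begin{theorem}\label{th1}
If the source has deep fades and $k/\log n\to\infty$, then
\[
\CID=\CCR=C_\eta+\Gamma(C_\eta),
\]
and the strong converse holds.
\end{theorem}

An \emph{on-off source} has $S\in\{0,1\}$ with $\PP[S=1]=p\in(0,1)$. The channel $V_0$ has a constant output, and $V_1$ has a finite output alphabet. Let $\Gamma_1$ be the function $\Gamma$ of the source whose state is always $1$. Put
\[
\tau=\liminf\frac{\log n}{k},\qquad
r(\tau)=\max\bigl\{r\in[0,p]:\ h_2(r)-p\,h_2(r/p)\le\tau\bigr\}.
\]
The expression $h_2(r)-p\,h_2(r/p)$ increases strictly from $0$ to $h_2(p)$ on $[0,p]$. So $r(\tau)$ is continuous, and $r(\tau)=p$ for $\tau\ge h_2(p)$.

\begin{theorem}\label{th2}
For an on-off source with $\tau>0$ and every $a\in(0,1]$,
\begin{equation}\label{low}
\CID\ge C_\eta+a\,r(\tau/a)\,\Gamma_1(C_\eta)+(1-a)\,\Gamma(C_\eta).
\end{equation}
For an on-off source with $\Gamma(C_\eta)<I(X;Y|S)$, we have $\CID>\CCR$ if and only if $k=O(\log n)$.
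\end{theorem}

\begin{theorem}\label{th3}
Consider an on-off source in which $V_1$ is noiseless, and let $\tau>0$.
\begin{enumerate}
\item If $\tau\ge h_2(p)$, then $\CID=C_\eta+pH(X)$.
\item For every $\tau>0$, \ $\lim_{P\to0}\CID=r(\tau)H(X)$, whereas $\lim_{P\to0}\CCR=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $X$ be a uniform bit, let each block be seen perfectly with probability $1/2$, and measure rates in bits, with $C_\eta<1/2$. Then $\CCR=2C_\eta$. The identification capacity is $2C_\eta$ if $k/\log n\to\infty$, and it is $C_\eta+1/2$ if $k\le\log_2n$.
\end{remark}

\section{Proof of Theorem \ref{th1}}\label{s3}
\subsection{Direct Proof and the CR Capacity}
\begin{lemma}\label{key}
Let $R,\eps>0$. For large $n$, Terminal $A$ can generate a message $M$ with at most $e^{nR}$ values, a key $K$ and an event $\cE$ such that, for all values $m$ and $u$,
\[
\PP[M=m,\cE]\le e^{-n(R-\eps)},\qquad \PP[M=m,K=u,\cE]\le e^{-n(R+\Gamma(R)-\eps)} .
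\]
The probability that $\cE$ fails or that $B$ does not recover $K$ from $(M,O)$ tends to zero. For a memoryless source with finite alphabets, it is exponentially small in the number of samples.
\end{lemma}
\begin{proof}
We use the scheme of \cite{AC}. Choose $\delta\ll\eps'\ll\eps$ and a variable $U$ attaining $\Gamma(R-\eps')$. Choose a finite-valued function $\hat Y$ of $(S,Y)$ with $I(U;\hat Y)\ge I(U;Y|S)-\delta$. Draw $e^{n(I(U;X)+\delta)}$ random $U$-words. Split them at random into $e^{n(I(U;X|Y,S)+4\delta)}$ equal bins, or into singletons if there are fewer words than that.

Let $\cE$ be the event that some word is jointly typical with $X^n$, and let $K$ be the index of such a word. Let $M$ be its bin index, padded with uniform local randomness to rate $R$. On $\cE$, each index has probability at most $e^{-n(I(U;X)-\delta)}$. This gives both bounds.

Given $X^n$ and the chosen word, each count in their joint type with $\hat Y^n$ is a sum of $k$ independent terms in $[0,L]$. Its mean is the same as for a memoryless source. So the chosen word is jointly typical with $\hat Y^n$ with probability tending to one. The expected number of words jointly typical with $\hat Y^n$ is at most $e^{n(I(U;X|Y,S)+3\delta)}$. With high probability no other such word lies in the same bin. For a memoryless source, all these failure probabilities are exponentially small.
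\end{proof}

\begin{lemma}\label{tags}
Suppose that $A$ generates a message of fixed rate $R<C_\eta$, an event $\cE$ and $o(n)$ keys. Suppose that on $\cE$ each key takes each value with probability at most $e^{-nH}$. Suppose also that, with probability tending to one, $\cE$ occurs and $B$ recovers, from the message and $O$, one key whose number depends only on the states. Then $\CID\ge H$.
\end{lemma}
\begin{proof}
For each identity and each key number, draw a uniformly random function from key values to $\{1,\dots,\lceil4/\lambda\rceil\}$. Terminal $A$ sends the message and the function values of all keys. This adds only $o(n)$ nats, so the transmission is reliable outside outage. Terminal $B$ checks the value that belongs to the key it has recovered.

Fix two identities and a key number. By Hoeffding's inequality, the two functions collide on $\cE$ with probability greater than $\lambda/2$ for at most a fraction $\exp(-\lambda^2e^{nH}/8)$ of their choices. A union bound allows $\log N=e^{n(H-\delta)}$. The key number is independent of the data of $A$, so the errors are at most $\lambda/2+o(1)$.
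\end{proof}

Taking the single key $(M,K)$ and letting $R\uparrow C_\eta$ gives the direct parts of Theorem~\ref{th1} and Proposition~\ref{pcr}.

For the converse of Proposition~\ref{pcr}, let $\gamma>\gamma_0$ and $C=\log(1+P\gamma^2/\sigma^2)$. Since $\PP[|G|<\gamma]>\eta$, some gain $g$ with $|g|<\gamma$ is not in outage. At this gain, Fano's inequality gives $H(K|O)\le nC'$ with $C'=C+\alpha c+1/n$. Hence $I(K;X^n)-I(K;O)\le nC'$. With $U_i=(K,X^{i-1})$ we have $I(K;X^n)=\sum_iI(U_i;X_i)$ and $I(K;O)\le\sum_iI(U_i;Y_i|S)$. Time sharing yields $I(K;O)\le n\Gamma(C')$, so $H(K)\le n(C'+\Gamma(C'))$. This proves Proposition~\ref{pcr}.

\subsection{Converse Proof: Reduction to a Noiseless Link}
\begin{lemma}\label{link}
Let $R>C_\eta$ and $\lambda<1/2$, and let $\cM$ have $\lfloor e^{nR}\rfloor$ elements. For large $n$, a code of size $N$ with $\PP[\mathrm{err}(G)\le\lambda]\ge1-\eta$ yields $N$ stochastic encoders $e(m|x^n)$ into $\cM$ whose laws of $(M,O)$ are pairwise at $L_1$ distance at least $1-2\lambda$.
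\end{lemma}
\begin{proof}
Choose $\gamma>\gamma_0$ and $R'$ with $\log(1+P\gamma^2/\sigma^2)<R'<R$. As above, there is a gain $g$ with $|g|<\gamma$ and $\mathrm{err}(g)\le\lambda$. At this gain the laws of $(Z^n,O)$ are pairwise at distance at least $2(1-2\lambda)$. Round the inputs to a set $\mathcal T$ of admissible words with $\log|\mathcal T|=O(n\log n)$. This changes the laws by $o(1)$.

Let $Q=\mathcal N_{\mathbb C}(0,\sigma^2+P\gamma^2)^n$. Given an input $t$, the log-likelihood ratio of $Z^n$ with respect to $Q$ has mean at most $n\log(1+P\gamma^2/\sigma^2)$ and variance $O(n)$. Let $q_t$ be the likelihood ratio, set to zero where it exceeds $e^{nR'}$. This loses mass $o(1)$, uniformly in $t$.

Draw $z_m$, $m\in\cM$, independently from $Q$, and let the $\epsilon_m$ be independent random signs. Symmetrization and contraction give
\[
\EE\sup_{\|a\|_1\le1}\Bigl|\frac1{|\cM|}\sum_m\Bigl|\sum_ta_tq_t(z_m)\Bigr|-\int\Bigl|\sum_ta_tq_t\Bigr|dQ\Bigr|
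\le4\,\EE\max_t\Bigl|\frac1{|\cM|}\sum_m\epsilon_mq_t(z_m)\Bigr| .
\]
The right side is $o(1)$ by Bernstein's inequality, because $q_t$ and $\int q_t^2dQ$ are at most $e^{nR'}$. Fix points $z_m$ for which the supremum is $o(1)$.

The rows $q_t(z_m)/|\cM|$ then have sums $1+o(1)$. After normalization they form a channel from $\mathcal T$ to $\cM$. For any two input distributions, this channel gives the same output distance as the link, up to a uniform $o(1)$. Apply this to the conditional input distributions given $O$. Composing the encoders with the new channel proves the lemma.
\end{proof}

It remains to show that, for fixed $R>0$, any $N$ encoders as in Lemma~\ref{link} satisfy
\begin{equation}\label{goal}
\log\log N\le n\bigl(R+\Gamma(R)+o(1)\bigr).
\end{equation}
We attach a short record to each of at least half of the encoders, so that equal records force nearly equal output laws.

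Put $\ell=\log|\cM|$ and $\kappa=\max_x\log(1/P_X(x))$. Let $\PP_0$ be the law under which $M$ is uniform and independent of the source, and write $W=(M,X^n)$. An encoder corresponds to the density $|\cM|e(m|x^n)\le e^\ell$ with respect to $\PP_0$. The output distance between two functions $f,f'$ of $W$ is $\|\EE_0[f-f'|M,O]\|_1$. The law with density $f$ is denoted by $\PP_f$.

A quantity is called \emph{negligible} if it is at most $e^{-ck}$ for large $n$, with $c>0$ independent of the encoder. Since $k/\log n\to\infty$, multiplication by a polynomial in $n$ preserves this property.

\subsection{Converse Proof: Exponential Form}
Let $\typ$ indicate that the type of $X^n$ is within $n^{-1/4}$ of $P_X$.

\begin{lemma}\label{gibbs}
Every encoder is within output distance $o(1)$ of a function
\begin{equation}\label{form}
f=\typ\,e^{\min(\ell,h)},\qquad h=\EE_0[g(M,O)|W],\quad|g|\le n^2 .
\end{equation}
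In particular $\EE_0f=1+o(1)$.
\end{lemma}
\begin{proof}
Let $f_0$ be the density of the encoder multiplied by $\typ$. This loses mass $o(1)$. Let $\psi$ be a convex function with $\psi'(v)=e^{\min(\ell,v)}$. The functions $h$ in \eqref{form} form a compact convex set in a finite-dimensional space. Choose $h$ to maximize $\EE_0[f_0h-\typ\psi(h)]$.

Then $\EE_0[(f_0-f)(h'-h)]\le0$ for every competitor $h'$. Take the competitor with $g'=n^2\operatorname{sign}\EE_0[f_0-f|M,O]$ to get
\[
n^2\|\EE_0[f_0-f|M,O]\|_1\le\EE_0[(f_0-f)h].
\]
Where $h\ge\ell$, the integrand on the right is nonpositive. Elsewhere it is at most $\ell f_0+1/e$. So the right side is at most $\ell+1$.
\end{proof}

\subsection{Converse Proof: The Cost of Revealing Blocks}
A \emph{view} is a variable $\Theta=(M,\Theta_1,\dots,\Theta_k)$ in which the $\Theta_b$ are generated independently from the respective blocks $\bX_b$. For a probability density $f$, put
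\[
\Lambda_\Theta=\log\EE_0[f|\Theta],\qquad D_f(\Theta)=\EE_f\Lambda_\Theta .
\]

\begin{lemma}\label{conc}
There is a function $\bar\Lambda_\Theta(W)$ with $0\le\bar\Lambda_\Theta-\log\EE_0[f|M]\le\kappa n$ and the following properties.
\begin{enumerate}
\item[(a)] For fixed $\gamma>0$, the probability $\PP_f[|\Lambda_\Theta-\bar\Lambda_\Theta(W)|>\gamma n]$ is negligible.
\item[(b)] If $f'$ is $f$ conditioned on a set of values of $W$ that has probability at least $e^{-k}$, then $|\EE_{f'}\bar\Lambda_\Theta-D_{f'}(\Theta)|\le2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda^+=\max_{A\subseteq[k]}\log\EE_0[f|M,\Theta_A]$ and $\bar\Lambda_\Theta=\EE[\Lambda^+|W]$. Under $\PP_0$ the blocks are independent, and a posterior of $\bX_b$ is at most $e^{\kappa L}$ times its prior. So adding one index to $A$ raises the logarithm by at most $\kappa L$. This gives the stated range. It also shows that changing one $\Theta_b$ changes $\Lambda^+$ by at most $\kappa L$.

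By McDiarmid's inequality, given $W$, the variable $\Lambda^+$ is within $\gamma n/2$ of $\bar\Lambda_\Theta$ except with negligible probability. Each ratio $\EE_0[f|M,\Theta_A]/\EE_0[f|\Theta]$ has $\PP_f$-mean at most one. Hence $\Lambda^+\ge\Lambda_\Theta$ and $\EE_fe^{\Lambda^+-\Lambda_\Theta}\le2^k$. Since $k=o(n)$, Markov's inequality gives (a).

We have $f'\le e^kf$. So $0\le\EE_{f'}(\Lambda^+-\Lambda_\Theta)\le2k$ by Jensen's inequality. Also $D_{f'}(\Theta)-\EE_{f'}\Lambda_\Theta$ is the divergence between the laws of $\Theta$ under $f'$ and $f$, which lies in $[0,k]$. This gives (b).
\end{proof}

We now fix the parameters. Let $\eps\in(0,1)$ and $j_*=\lceil2\kappa/\eps\rceil$. Let $P_*$ be $P_S$ conditioned on the set of states with $I(X;Y|S=s)\le\eps e^{-\kappa}/4$. This set has probability $q>0$. Choose $\delta>0$ so small that $\theta=(j_*+1)\delta/q$ satisfies $\theta<1$ and $\kappa(\delta+\theta)\le\eps$. Choose an integer $d$ with $(1-\delta)^d\le\eps$.

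For $0\le i\le j_*+1$, define the state distribution of \emph{level} $i$ by
\[
P_i=(1-\delta)^{-i}\bigl(P_S-(1-(1-\delta)^i)P_*\bigr).
\]
Level $0$ is $P_S$, and
\begin{equation}\label{levels}
P_i=(1-\delta)P_{i+1}+\delta P_*\quad(i\le j_*),\qquad P_i\ge(1-\theta)P_S .
\end{equation}
We write $O^{(i)}$ for observations whose states are drawn from $P_i$.

Give the blocks independent \emph{labels} in $\{1,2,\dots\}$, where label $t$ has probability $\delta(1-\delta)^{t-1}$. Let $J_t$ be the set of blocks with label $t$, let $F_t=J_1\cup\dots\cup J_t$, and let $\bar F_t$ be its complement. Put $u_t=1-(1-\delta)^t$ and $n_t=n(u_t-u_{t-1})$. For $t\le d$ and $1\le i\le j_*+1$, consider the views
\[
\Theta^+_{t,i}=(M,J_1,\dots,J_t,\bX_{F_t},O^{(i)}_{\bar F_t}),\qquad
\Theta^-_{t,i}=(M,J_1,\dots,J_t,\bX_{F_{t-1}},O^{(i)}_{\bar F_t}).
\]
Define
\[
\iota_{t,i}=\Lambda_{\Theta^+_{t,i}}-\Lambda_{\Theta^-_{t,i}},\qquad
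a_{t,i}=\bar\Lambda_{\Theta^+_{t,i}}-\bar\Lambda_{\Theta^-_{t,i}},\qquad
\rho_t=\max\Bigl\{0,\ \max_{s\le t,\,i}\frac{a_{s,i}}{n_s}\Bigr\}.
\]
By Lemma~\ref{conc}(a), $|\iota_{t,i}-a_{t,i}(W)|\le\eps n_t/2$ except with negligible probability.

\begin{lemma}\label{cost}
Let $f\le2e^\ell$ be a probability density supported on typical sequences. Then
\[
\PP_f\Bigl[\sum_{t\le d}\rho_t(W)n_t>\log f(W)+n(\Gamma(R)+2\eps)\Bigr]=O(e^{-k}).
\]
\end{lemma}
\begin{proof}
Since $|a_{t,i}|\le\kappa n$, we can split the event into $O(1)$ cells on which every $a_{t,i}$ varies by at most $\eps n_d/2$. Suppose that some cell has probability at least $e^{-k}$, and let $f'$ be $f$ conditioned on it. All information quantities below refer to $\PP_{f'}$.

Let $\Xi^u$ be the view that reveals each $\bX_b$ independently with probability $u$ and otherwise shows $O_b$. Let $\Xi^u_{-b}$ omit block $b$. Put
\[
\varphi(u)=\frac1n\sum_bD(\bX_b|\Xi^u_{-b}\,\|\,P_X^L),\qquad
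\chi(u)=\frac1n\sum_bD(O_b|\Xi^u_{-b}\,\|\,P_{O_b}),
\]
where $P_{O_b}$ is the law under $\PP_0$. The function $\varphi$ is nondecreasing with values in $[0,\kappa]$. We extend it by $\varphi(1)$ for $u>1$. Differentiating with respect to the revealing probability of each block gives $\frac{d}{du}D_{f'}(\Xi^u)=n(\varphi(u)-\chi(u))$. Therefore
\begin{equation}\label{area}
n\int_0^1(\varphi-\chi)\,du\le D_{f'}(W)\le nR+o(n).
\end{equation}

By \eqref{levels}, the view $\Theta^+_{t,i}$ can be simulated block by block from $\Xi^u$ with $u=\min(1,u_t+\theta)$. Each block lies in $J_t$ with probability $n_t/n$. The chain rule over the blocks of $J_t$, followed by refinement of the conditioning, gives
\[
D_{f'}(\Theta^+_{t,i})-D_{f'}(\Theta^-_{t,i})\le n_t\,\varphi(u_t+\theta).
\]
By Lemma~\ref{conc}(b) and the monotonicity of $\varphi$, we have $\rho_t\le\varphi(u_t+\theta)+\eps/2+o(1)$ on the cell. Hence, on the cell,
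\begin{equation}\label{sumrho}
\sum_t\rho_tn_t\le n\Bigl(\int_0^1\varphi\,du+\kappa(\delta+\theta)+\frac\eps2+o(1)\Bigr)
\le D_{f'}(W)+n\Bigl(\int_0^1\chi\,du+\frac{3\eps}2+o(1)\Bigr).
\end{equation}

Now choose $u\in[0,1]$, a block $b$ and a position in that block uniformly. Let $X$ be the letter at this position. Let $U$ consist of the three choices, $\Xi^u_{-b}$ and the earlier letters of $\bX_b$. The chain rule gives $D(X|U\,\|\,P_X)=\int\varphi$. Conditioning on the earlier letters instead of their outputs gives
\[
\bar\chi:=D(S,Y|U\,\|\,P_{SY})\ge\int_0^1\chi\,du .
\]
By \eqref{area}, $\int\varphi-\bar\chi\le R+o(1)$.

The law of $X$ is within $o(1)$ of $P_X$, because $f'$ is supported on typical sequences. Adding one value of $U$ with probability $o(1)$ makes it exactly $P_X$ and changes both divergences by $o(1)$. The divergences then equal $I(U;X)$ and $I(U;Y|S)$. So $\bar\chi\le\Gamma(R)+o(1)$.

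Finally $\EE_{f'}\log f\ge D_{f'}(W)-k$. Averaging the inequality that defines the event over the cell now contradicts \eqref{sumrho}.
\end{proof}

\subsection{Converse Proof: The Sampling Tree}
Fix a function $f$ as in \eqref{form}. The quantities $\iota_{t,i}$, $a_{t,i}$ and $\rho_t$ refer to the density $f/\EE_0f$.

A \emph{path} of length $t\le d$ is a sequence $\pi=(J_s,i_s,j_s,j'_s)_{s\le t}$ of disjoint sets $J_s\subseteq[k]$ and integers with $j_0=0$ and
\[
0\le i_s\le j_{s-1}\le j'_s\le j_s\le\min(j'_s+1,j_*).
\]
We call $j_t$ its \emph{class}. To each path we attach $f_\pi=\typ e^{\min(\ell,h_\pi)}$, starting from $h_\emptyset=h$. When a path of length $t-1$ is extended by $(J_t,i,j,j')$, we subtract $4n^2b_j$ from $h_\pi$, where
\[
b_j(W)=\begin{cases}\PP[\iota_{t,i+1}<j\eps n_t\,|\,W,J_1,\dots,J_t]&\text{if }j>j_{t-1},\\0&\text{if }j=j_{t-1}.\end{cases}
\]
Thus $0\le f_\pi\le f$. The level $i+1$ is used only when the class rises, and then $i+1\le j$. Observations of blocks in $F_t$ can be integrated out given $\bX_{F_t}$. By induction, every path of length $t$ therefore satisfies
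\begin{equation}\label{hform}
h_\pi=\sum_{i=0}^{j_t}\EE_0\bigl[g_i(M,\bX_{F_t},O^{(i)}_{\bar F_t})\,\big|\,W\bigr],\qquad|g_i|=O(n^2).
\end{equation}

For every triple $(t,J,j')$, draw a list of $\nu_{t,j'}=\lceil e^{(j'+4)\eps n_t}\rceil$ independent samples of $\bX_J$ from the source distribution. The lists are independent and common to all encoders.

For functions $v_\pi$ indexed by the paths of length $t$, define $\langle v_\pi\rangle_t$ as follows. Draw $J_1,\dots,J_t$ from the labels, and sum over the $O(1)$ choices of the integers. Take the expectation of $v_\pi$ with $M$ uniform, each $\bX_{J_s}$ uniform on the list $(s,J_s,j'_s)$, and the other blocks and their observations drawn as under $\PP_0$. If $v_\pi$ does not depend on the lists, then averaging over the lists replaces this expectation by $\EE_0$.

For two functions $f,f'$ of the form \eqref{form}, put
\[
A_t=\bigl\langle|f_\pi-f'_\pi|\bigr\rangle_t,\qquad
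B_t=\Bigl\langle\sum_{i\le j_t}\bigl|\EE_0[f_\pi-f'_\pi|M,\bX_{F_t},O^{(i)}_{\bar F_t}]\bigr|\Bigr\rangle_t .
\]
Their output distance is $B_0$.

\textit{Step 1: Outputs determine inputs.} On typical sequences, $\log(f_\pi/f'_\pi)$ lies between $0$ and $h_\pi-h'_\pi$. Hence
\[
(f_\pi-f'_\pi)(h_\pi-h'_\pi)\ge(f_\pi-f'_\pi)\log\frac{f_\pi}{f'_\pi}\ge\frac{(f_\pi-f'_\pi)^2}{f_\pi+f'_\pi}.
\]
By \eqref{hform}, the left side has average at most $O(n^2)B_t$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{st1}
A_t^2\le O(n^2)\,\langle f_\pi+f'_\pi\rangle_t\,B_t .
\end{equation}

\textit{Step 2: Sampling the faded blocks.} Fix a path $\pi$ of length $t-1$ and a level $i\le j_{t-1}$. By \eqref{levels}, the observation $O^{(i)}_{\bar F_{t-1}}$ can be generated in two stages. First draw $J=J_t$. Then use states from $P_*$ on $J$ and from $P_{i+1}$ on $\bar F_t$. Call the two parts of the observation $o_J$ and $o'$. Revealing $J$ can only increase an output distance.

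Let $f^j$ be the function attached to an extension of $\pi$ with class $j$, and let $f^{j_*+1}=0$. These functions are nonincreasing in $j$. So $f_\pi$ is the sum of the nonnegative pieces $v=f^{j'}-f^{j'+1}$, $j_{t-1}\le j'\le j_*$. For one piece, $\EE_0[v|M,\bX_{F_{t-1}},o_J,o']$ is the mean over $x_J$ of
\[
\Psi(x_J)=Q(x_J,o_J)\,\EE_0[v|M,\bX_{F_{t-1}},\bX_J=x_J,o'].
\]
Here $Q$ is the likelihood ratio of $o_J$ given $x_J$ with respect to its unconditional law. Replace this mean by the average over the list $(t,J,j')$. Let $E_t(f)$ be the sum over all levels and pieces of the absolute errors, averaged over $J$ and as in $B_{t-1}$. The triangle inequality gives
\begin{equation}\label{st2}
B_{t-1}\le A_t+E_t(f)+E_t(f').
\end{equation}

We claim that the mean of $E_t(f)$ over the lists is negligible. Call an outcome regular if $\log Q\le\eps n_t$ and $\iota_{t,i+1}\le(j'+2)\eps n_t$. On regular outcomes,
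\[
\Psi\le e^{(j'+3)\eps n_t}\,\EE_0[f|\Theta^-_{t,i+1}].
\]
The variance of the list average of the regular part is at most this bound times the mean of $\Psi$, divided by $\nu_{t,j'}$. By Cauchy--Schwarz, the regular part contributes $O(e^{-\eps n_t/2})$. The irregular part contributes at most twice its mass under $v$. We bound this mass in three cases.
\begin{itemize}
\item The log-likelihood ratio of a faded block is at most $\kappa L$. Given $W$, its mean is at most $\eps L/4$, so its positive part has mean at most $\eps L/4+1$. By Hoeffding's inequality over the blocks and their labels, $\log Q>\eps n_t$ has negligible probability.
\item For $j'=j_*$, we have $\iota_{t,i+1}\le\kappa L|J_t|\le2\kappa n_t\le j_*\eps n_t$, except with negligible probability.
\item For $j'<j_*$, we have $v\le4n^2fb_{j'+1}$. Take two copies of $\iota_{t,i+1}$ that are independent given $W$ and the labels. The mass of $\{\iota_{t,i+1}>(j'+2)\eps n_t\}$ is at most $O(n^2)$ times the probability that these copies differ by more than $\eps n_t$. This is negligible by Lemma~\ref{conc}(a).
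\end{itemize}
The claim follows.

\textit{Step 3: The record.} A \emph{leaf} consists of a path of length $d$, one entry from each of its lists, a value of $M$ and a value of $\bX_{\bar F_d}$. It specifies a point $w$. We \emph{keep} the leaf if
\begin{equation}\label{keep}
|\bar F_d|\le2\eps k\qquad\text{and}\qquad\prod_{t\le d}\nu_{t,j'_t}\le f(w)\,e^{n(\Gamma(R)+8\eps)} .
\end{equation}
The record of $f$ lists the kept leaves and their values $f_\pi(w)$, rounded to multiples of $e^{-k}$. Each entry takes $O(n)$ bits.

For a fixed path, \eqref{keep} bounds the expected number of kept leaves by
\[
e^{n(\Gamma(R)+8\eps)}\sum_{m,x}\PP_0[\bX_{F_d}=x_{F_d}]\,f(m,x)\le e^{n(\Gamma(R)+8\eps+2\kappa\eps)}\,|\cM|\,\EE_0f .
\]
There are $e^{O(k)}=e^{o(n)}$ paths.

Let $D(f)=\langle f_\pi\mathbf 1\{\text{not kept}\}\rangle_d$. We show that its mean over the lists is negligible. Consider $W$ and the labels under the density $f/\EE_0f$. Outside an event of negligible probability, three statements hold:
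\begin{itemize}
\item $|\bar F_d|\le2\eps k$;
\item the event of Lemma~\ref{cost} does not occur;
\item for all $t$ and $i$, the conditional probability of $\iota_{t,i}>a_{t,i}+\eps n_t$, given $W$ and the labels, is less than $1/2$.
\end{itemize}
Assume these statements. If some $b_j(W)$ used along the path exceeds $1/2$, then $f_\pi(W)\le e^{-n^2}$, and this contribution is negligible. Otherwise $j_t\eps\le\rho_t+\eps$ at every step where the class rises. Since $\rho_t$ is nonnegative and nondecreasing, the same bound holds at every step. Then
\[
\sum_t\log\nu_{t,j'_t}\le\sum_t\rho_tn_t+5\eps n+O(1)\le\log f(W)+n(\Gamma(R)+7\eps)+O(1),
\]
so \eqref{keep} holds. As $f_\pi\le f$, the mean of $D(f)$ is negligible.

If $f$ and $f'$ have the same record, then
\begin{equation}\label{st3}
A_d\le D(f)+D(f')+O(e^{-k}).
\end{equation}

\textit{Step 4: Counting.} For each fixed $f$, Markov's inequality shows that the lists have all of the following properties with probability at least $1/2$. The quantities $E_t(f)$ and $D(f)$ are negligible. We have $\langle f_\pi\rangle_t\le n$ for all $t$. The number of kept leaves is at most $e^{n(R+\Gamma(R)+(8+2\kappa)\eps+o(1))}$.

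Apply Lemma~\ref{gibbs} to the $N$ encoders, and fix lists that have these properties for at least $N/2$ of the resulting functions. Suppose that two of these have the same record. By \eqref{st3}, $A_d$ is negligible. By \eqref{st2} and \eqref{st1}, if $A_t$ is negligible, then so are $B_{t-1}$ and $A_{t-1}$. Since $d$ is a constant, $B_0$ is negligible. This contradicts the separation in Lemma~\ref{link}.

So these functions have distinct records, and $\log\log N\le n(R+\Gamma(R)+(8+2\kappa)\eps+o(1))$. Letting $\eps\to0$ gives \eqref{goal}. Letting $R\downarrow C_\eta$ proves the converse for every $\lambda<1/2$. This completes the proof of Theorem~\ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{s4}
Write $I_p(r)=h_2(r)-p\,h_2(r/p)$. Fix $0<R<C_\eta$ and $0<r<r(\tau/a)$, so that $aI_p(r)<\tau$. Let $k'=\lfloor ak\rfloor$.

On the last $k-k'$ blocks, use Lemma~\ref{key} once for the fading source, at rate $R$. On each of the first $k'$ blocks separately, use Lemma~\ref{key} for the memoryless source with channel $V_1$, again at rate $R$. Terminal $A$ sends all the messages. Since $k=O(\log n)$, a union bound shows that, with high probability, $B$ recovers the key of the last part and the key of every block in $[k']$ whose state is $1$.

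Let $\mathsf S\subseteq[k']$ be the set of these blocks. With high probability $|\mathsf S|\ge(p-o(1))k'$. A uniformly random set $D\subseteq[k']$ of size $\lfloor rk'\rfloor$ lies in such a set with probability
\[
\binom{|\mathsf S|}{|D|}\Big/\binom{k'}{|D|}\ge e^{-k(aI_p(r)+o(1))}.
\]
Choose $\beta$ with $aI_p(r)<\beta<\tau$. By random selection, there is a family of $\lceil e^{\beta k}\rceil=o(n)$ sets $D$ such that $\mathsf S$ contains one of them with probability tending to one.

For each $D$ in the family, form a key from all the messages, the key of the last part and the keys of the blocks in $D$. Let $\cE$ be the intersection of the events from Lemma~\ref{key}. The different parts are independent. So, on $\cE$, each value of this key has probability at most
\[
\exp\bigl(-n[R+ar\,\Gamma_1(R)+(1-a)\Gamma(R)-\eps-o(1)]\bigr).
\]
Lemma~\ref{tags} and continuity give \eqref{low}.

Now assume $\Gamma(C_\eta)<I(X;Y|S)$. Let $U$ attain $\Gamma(C_\eta)$, let $Y'$ be the output of $V_1$, and put $v=I(U;Y')$. Then
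\[
\Gamma(C_\eta)=pv,\qquad I(U;X|Y')+(1-p)v\le C_\eta,\qquad 0<v<I(X;Y').
\]
Here $v>0$ because revealing $X$ with a small probability is feasible. Thus $I(U;X|Y')<C_\eta$. Replacing $U$ by $X$ with a small probability shows that $\Gamma_1(C_\eta)>v$.

If $k=O(\log n)$, then $\tau>0$. Taking $a=\min(1,\tau/h_2(p))$ in \eqref{low} gives
\[
\CID-\CCR\ge ap\,(\Gamma_1(C_\eta)-v)>0 .
\]
Otherwise $k/\log n\to\infty$ along a subsequence. An on-off source has deep fades, so the converse of Theorem~\ref{th1} applies along this subsequence. The direct part of Section~\ref{s3} holds for every growth rate of $k$. Hence $\CID=\CCR$. This completes the proof of Theorem~\ref{th2}.

\section{Proof of Theorem \ref{th3}}\label{s5}
\subsection{Direct Proof}
For a noiseless on-off source, $\Gamma_1(R)=H(X)$ and $\Gamma(R)=\min\{pR/(1-p),\,pH(X)\}$. Taking $a=1$ in \eqref{low} gives $\CID\ge C_\eta+r(\tau)H(X)$. This is the lower bound in both parts. The statement about $\CCR$ follows from Proposition~\ref{pcr}.

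\subsection{Converse Proof}
We use Lemma~\ref{link} with some $R>C_\eta$, and put $\ell=\log|\cM|$. Let $\mathsf S\subseteq[k]$ be the set of blocks with state $1$, so that $O=(\mathsf S,\bX_{\mathsf S})$. Fix a small $\gamma>0$. Since $k=O(\log n)$, with probability tending to one we have $|\mathsf S|\le(p+\gamma)k$ and every block lies in a fixed typical set of size at most $e^{L(H(X)+\gamma)}$.

Thus all laws of $(M,O)$ concentrate on one set of size $\Sigma\le|\cM|\,2^ke^{n(p+\gamma)(H(X)+\gamma)}$. There are only $e^{O(\Sigma)}$ laws on this set that are pairwise separated by a constant. This proves part 1, and also part 2 for $\tau\ge h_2(p)$.

Now let $\tau<h_2(p)$. Pass to a subsequence with $(\log n)/k\to\tau$, and fix $r\in(r(\tau),p)$. From here on, $\mathsf S$ is conditioned on $|\mathsf S|\le(p+\gamma)k$. This changes all distances by $o(1)$.

Let $|D|\ge rk$, and put $k_0=\lceil rk\rceil-\lfloor\gamma k\rfloor$. Fix a subset of $D$ of size $\lceil rk\rceil$. A union bound over its subsets of size $k_0$ gives
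\[
\PP[|D\setminus\mathsf S|\le\gamma k]\le e^{kh_2(\gamma)}\binom{\lfloor(p+\gamma)k\rfloor}{k_0}\Big/\binom{k}{k_0}\le e^{-(\tau+2c)k}.
\]
The last inequality holds for some $c>0$ and all small $\gamma$, because $I_p(r)>\tau$. Let $\mu=(\tau+2c)/\gamma$ and $\phi(D)=e^{\mu|D|}\mathbf 1\{|D|\ge rk\}$. Then, for every $D\subseteq[k]$,
\begin{equation}\label{pot}
\EE\,\phi(D\cap\mathsf S)\le2e^{-(\tau+2c)k}\phi(D).
\end{equation}
Fix an integer $d>\mu/c$. It does not depend on $R$.

For an encoder $e$, let $q_e(m|s,x_s)=\EE[e(m|X^n)|\bX_s=x_s]$. The output distance of two encoders is $\Delta(e,e')=\EE\|q_e-q_{e'}\|_1$, with the expectation over $(\mathsf S,\bX_{\mathsf S})$. Fix $\zeta>0$ with $2\cdot30^d\zeta<1-2\lambda$. Let $\nu=\lceil|\cM|/\zeta^2\rceil$ and $w=\lceil\ell/\zeta^2\rceil=O(n)$. By random sampling and a variance bound, for each $e$ we can fix sequences $x^{(1)},\dots,x^{(\nu)}$ such that
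\[
\tilde q_e(m|s,x_s)=\frac1\nu\sum_le\bigl(m\big|x_s,x^{(l)}_{[k]\setminus s}\bigr)
\]
satisfies $\EE\|\tilde q_e-q_e\|_1\le\zeta$.

We define \emph{models} recursively. A model of depth $0$ is an encoder whose entries are multiples of $1/\nu$. It has one leaf, which carries the set $[k]$. A model of depth $j$ is an encoder
\begin{equation}\label{model}
e(m|x)\propto\exp\Bigl(\zeta\sum_ig_i(m,s_i,x_{s_i})\Bigr),\qquad g_i=\operatorname{sign}\bigl(\tilde q_{e_i^+}-\tilde q_{e_i^-}\bigr).
\end{equation}
The sum has at most $w$ terms, $s_i\subseteq[k]$, and the $e_i^\pm$ are models of depth $j-1$. Its leaves are those of the $e_i^\pm$, with their sets intersected with $s_i$. Let $\Phi(e)$ be the sum of $\phi(D)$ over the sets $D$ of its leaves.

\begin{lemma}\label{boost}
For large $n$ and $0\le j\le d$, every encoder is within distance $30^j\zeta$ of a model $e$ of depth $j$ with $\Phi(e)\le e^{(\mu-cj)k}$.
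\end{lemma}
\begin{proof}
For $j=0$, round the entries. For the induction step, let $e^*$ be the target and let $e_1$ be the uniform encoder. In round $i\le w$, choose models $e_i^+$ and $e_i^-$ of depth $j-1$ for $e^*$ and $e_i$ by the induction hypothesis. Then draw $s_i$ as a fresh copy of $\mathsf S$. Let $e_{i+1}$ be given by \eqref{model} with the first $i$ terms.

For each $x$, Hoeffding's lemma bounds the decrease of $D(e^*(\cdot|x)\|e_i(\cdot|x))$ in round $i$ from below by
\[
\zeta\sum_m(e^*-e_i)(m|x)\,g_i(m,s_i,x_{s_i})-\zeta^2/2 .
\]
This divergence is initially at most $\ell$. Averaged over $x$ and $s_i$, the sum over $m$ is at least $\Delta(e^*,e_i)-4(30^{j-1}+1)\zeta$. Summing over the rounds gives
\[
\frac1w\sum_{i\le w}\EE\,\Delta(e^*,e_i)\le10\cdot30^{j-1}\zeta .
\]
Each $s_i$ is drawn after $e_i^\pm$ are chosen. So \eqref{pot} gives $\EE\,\Phi(e_i)\le4w\,e^{-(\tau+2c)k}e^{(\mu-c(j-1))k}$. By Markov's inequality, some realization of some $e_i$ meets three times both bounds. Finally $12w\le e^{(\tau+c)k}$ for large $n$.
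\end{proof}

At depth $d$ we have $\Phi(e)<1$, so every leaf set has fewer than $rk$ elements. Consider a leaf with set $D$. To evaluate $e(\cdot|x)$, we need its encoder only at points that agree with $x$ on $D$ and whose other blocks are determined by $d$ sample indices. As $x$ ranges over the sequences with typical blocks, there are at most $\nu^de^{rn(H(X)+\gamma)}$ such points.

The model has $O(n^d)$ submodels. Record their arrangement, their sets $s_i$, their sample sequences and the required values of the leaf encoders. This record has length at most
\[
\exp\bigl(n[r(H(X)+\gamma)+(d+1)R+o(1)]\bigr).
\]
Two models with the same record agree on all sequences with typical blocks. The encoders that they approximate are then at distance at most $2\cdot30^d\zeta+o(1)<1-2\lambda$. So different identities have different records, and
\[
\CID\le r(H(X)+\gamma)+(d+1)C_\eta .
\]
Let $P\to0$, then $\gamma\to0$, and then $r\downarrow r(\tau)$. This completes the proof of Theorem~\ref{th3}.

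\section{Conclusion}\label{s6}
For block fading sources with deep fades and $\log n\ll k\ll n$, we have shown that the outage identification capacity equals the outage CR capacity. For unsaturated on-off sources the equality fails exactly when $k=O(\log n)$. In the noiseless case, the low-power transition is given by the covering function $r(\tau)$. The capacity at a fixed power for $0<\tau<h_2(p)$ is not determined here. It would also be interesting to treat sources without deep fades, and fading states that are correlated across blocks.

\end{document}
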